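# A DEA model for resource allocation under a moving frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse DEA estimates the inputs that a Decision Making Unit (DMU) needs in order to produce new outputs at its old efficiency score. The theorem of Hadi-Vencheh, Foroughi and Soleimani-damaneh does this for one unit and a fixed frontier. Here all units may change their outputs and receive more input, the new data replace the old, and every score must be kept. We treat positive data in the input-oriented radial CCR, BCC, FG and ST models. We give a necessary and sufficient condition for solvability, describe all solutions through two stages of multiple objective linear programs, and find a Pareto-minimal solution in polynomial time. In the CCR and ST models, if the growth factors of each output differ between units by a factor of at most $\gamma$, no input has to grow by a factor above $\gamma^2$, and this bound is sharp. Deciding whether some solution fits a given total budget is complete for the existential theory of the reals, already with two inputs and seven outputs.

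*Keywords:* Data Envelopment Analysis (DEA); Inverse DEA; Frontier change; Multiple Objective Linear Programming (MOLP)

## 1. Introduction

Data envelopment analysis (DEA) rates each unit against a frontier spanned by the units themselves. Wei et al. (2000) turned it into a planning tool by asking how much input a unit needs if its outputs rise and its score is to stay the same. Hadi-Vencheh et al. (2008) showed that a weakly efficient solution of the associated MOLP can give a wrong answer. They proved that the score is kept by every strongly efficient solution, and by every weakly efficient solution that raises all inputs.

That theorem concerns one unit whose old observation remains in the reference set, so the frontier does not move. An organization, however, usually sets new targets for many units and then evaluates them on the new data alone. When an efficient unit changes, it takes part of the frontier with it. The frontier then depends on the very inputs that are being estimated.

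Later work is surveyed by Emrouznejad et al. (2023). The closest result is that of Lertworasirikul et al. (2011), revised by Ghiyasi (2015). It keeps the scores of all units under variable returns to scale when one perturbed unit is added within the existing technology. Chen and Wang (2021) and Lu et al. (2024) study the range of changes for which such models are feasible. Ghobadi (2019) and Ghomi et al. (2021) give Pareto-type conditions for dynamic and stochastic data. Lim (2016) allows the frontier to change, but the change is forecast in advance. Korhonen and Syrjänen (2004) reallocate among many units within the current production possibility set. The efficiency invariance principle of Cook and Kress (1999) keeps all scores while a new fixed cost is shared out. To our knowledge, none of these works solves the input estimation problem when the new data of all units determine the frontier.

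This paper solves that problem for positive data and the four standard input-oriented radial models, with every unit allowed to receive more input.

- Theorem 1 says exactly when all scores can be kept, describes every plan that keeps them, and finds a Pareto-minimal plan with at most $3n$ linear programs for $n$ units. The new outputs may lie outside the old technology. Theorems 1 and 2 of Hadi-Vencheh et al. (2008) are special cases.
- Theorem 2 gives the sharp bound on the growth of inputs under constant or nondecreasing returns to scale.
- Theorem 3 shows that replacing Pareto minimality by least total input leads to a problem as hard as solving arbitrary systems of real polynomial equations.

Section 2 formulates the problem and shows by an example that the existing model does not solve it. Section 3 gives the solution. Section 4 studies the amount of input required, and Section 5 applies the results to 17 university departments.

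## 2. Statement of the problem

Let $N=\{1,\dots,n\}$. Unit $j\in N$ uses inputs $X_j=(x_{ij})\in\mathbb R^m$ to produce outputs $Y_j=(y_{rj})\in\mathbb R^s$, with $X_j>0$ and $Y_j>0$. Vector inequalities are componentwise, and $\mathbf 1$ is a vector of ones. For $R\subseteq N$ put

$$\Lambda(R)=\Big\{\lambda\in\mathbb R^R:\ \lambda\ge0,\ \sum_{k\in R}\lambda_k\in\Omega\Big\}.$$

The interval $\Omega$ specifies the model. The interval $W$ will be used in its dual.

| Model | $\Omega$ | $W$ |
|---|---|---|
| CCR (Charnes et al., 1978) | $[0,\infty)$ | $\{0\}$ |
| BCC (Banker et al., 1984) | $\{1\}$ | $\mathbb R$ |
| FG (Färe and Grosskopf, 1985) | $[0,1]$ | $(-\infty,0]$ |
| ST (Seiford and Thrall, 1990) | $[1,\infty)$ | $[0,\infty)$ |

Each unit is assigned a new output vector $\beta_j>0$, possibly equal to $Y_j$. Given new inputs $\alpha_k$, $k\in R$, define for $x>0$ and $y>0$

$$e_R(x,y)=\min\Big\{\theta:\ \sum_{k\in R}\lambda_k\alpha_k\le\theta x,\ \ \sum_{k\in R}\lambda_k\beta_k\ge y,\ \ \lambda\in\Lambda(R)\Big\}.$$

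We say that $R$ *covers* $y$ if $\sum_k\lambda_k\beta_k\ge y$ for some $\lambda\in\Lambda(R)$. This condition does not involve the inputs. If it holds, then $0<e_R(x,y)<\infty$; otherwise we set $e_R(x,y)=\infty$. The function $e_R$ is nonincreasing in $x$, nondecreasing in $y$ and in the $\alpha_k$, and satisfies

$$e_R(tx,y)=e_R(x,y)/t\qquad(t>0).\tag{1}$$

Hence it is continuous in $x$ wherever it is finite.

Let $e^0$ be the same function formed from all the old data $(X_k,Y_k)$. The old scores are $\theta_j=e^0(X_j,Y_j)\in(0,1]$. We call the units in $E=\{j:\theta_j=1\}$ efficient.

**Definition 1.** A *plan* is a list $\alpha=(\alpha_1,\dots,\alpha_n)$ with $\alpha_j\ge X_j$. It is *preserving* if $e_N(\alpha_j,\beta_j)=\theta_j$ for every $j\in N$. A preserving plan $\alpha$ is *minimal* if no other preserving plan $\alpha'$ satisfies $\alpha'\le\alpha$.

**Definition 2.** A feasible solution of a minimization MOLP is *strongly efficient* if no feasible solution lowers one objective without raising another. It is *weakly efficient* if no feasible solution lowers all objectives. We identify solutions with their objective vectors.

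For a single unit $o$ with $\beta_o\ge Y_o$, Hadi-Vencheh et al. (2008) use the MOLP

$$(V_I)\qquad\min\ \alpha_o\quad\text{s.t.}\quad\sum_k\lambda_kX_k\le\theta_o\alpha_o,\quad\sum_k\lambda_kY_k\ge\beta_o,\quad\alpha_o\ge X_o,\quad\lambda\in\Lambda(N).$$

Solving it for each changed unit need not give a preserving plan.

**Example 1.** Let $\gamma>1$ and apply the CCR model to Table 1.

Table 1. Data of Example 1

| DMU | A | B | C |
|---|---|---|---|
| Input | $\gamma$ | $1$ | $2$ |
| Old outputs | $(\gamma,1)$ | $(1,1)$ | $(1,1)$ |
| New outputs | $(\gamma,1)$ | $(\gamma,1)$ | $(1,\gamma)$ |

In the old technology, producing $y$ takes input $\max\{y_1,y_2\}$. The scores are therefore $1$, $1$ and $\frac12$, and $(V_I)$ gives $\alpha_B=\gamma$ and $\alpha_C=2\gamma$. In the resulting data, producing $\beta_C$ takes input $\gamma\min\{\gamma,2\}$. The score of C becomes $\min\{\gamma/2,1\}>\frac12$. For $\gamma\ge2$ it is even rated efficient.

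## 3. Proposed solution

We first choose the inputs of the units that span the new frontier, and then those of the other units. Two standard facts are needed.

**Lemma 1.** *We have $e_R=e_N$ in each of the following cases:*

*(a) $e_R(\alpha_j,\beta_j)\le1$ for every $j\in N$;*

*(b) $R$ contains every $j$ with $e_N(\alpha_j,\beta_j)=1$.*

**Proof.** Suppose that $\mu\in\Lambda(N)$ satisfies $\sum\mu_k\alpha_k\le t\alpha_j$ and $\sum\mu_k\beta_k\ge\beta_j$, with $t\le1$. In any $\lambda\in\Lambda(N)$, remove the weight $\lambda_j$ and add the vector $\lambda_j\mu$. For each of the four intervals $\Omega$ the result is again in $\Lambda(N)$. Its outputs are no smaller, and its inputs fall by at least $\lambda_j(1-t)\alpha_j$.

In case (a), this operation eliminates each $j\notin R$ in turn. In case (b), suppose $e_N(x,y)<\infty$. Its optimal vectors $\lambda$ form a compact set, so one of them has least total input. By the same operation, that vector gives no weight to a unit with score below 1. □

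Applied to the old data, the lemma shows that $E\ne\emptyset$. It also shows that, for any plan,

$$\alpha\text{ is preserving}\iff e_E(\alpha_j,\beta_j)=\theta_j\ \text{ for all }j\in N.\tag{2}$$

**Lemma 2.** *Let $R$ cover $y$. Then $e_R(x,y)\ge\theta$ if and only if there are row vectors $u\ge0$ and $v\ge0$, with $v\ne0$, and a number $w\in W$ such that*

$$u\beta_k+w\le v\alpha_k\quad(k\in R),\qquad uy+w\ge\theta\,vx.$$

**Proof.** By linear programming duality, $e_R(x,y)$ is the maximum of $uy+w$ subject to the first group of inequalities and $vx=1$. Since $x>0$, any nonzero $v\ge0$ can be scaled to meet this normalization. □

**Definition 3.** Let $R\subseteq E$ cover every $\beta_j$. The inputs $\alpha_R=(\alpha_k)_{k\in R}$, with $\alpha_k\ge X_k$, are *admissible* if

$$e_R(\alpha_k,\beta_k)\ge1\quad(k\in R),\qquad e_R(X_j,\beta_j)\ge\theta_j\quad(j\notin R).$$

The first inequalities are then equalities, since a unit can serve as its own reference. The second say that no other unit would have to give up input to regain its score. By (2) and monotonicity, $\alpha_E$ is admissible for every preserving plan.

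Lemma 2 expresses admissibility by inequalities that are bilinear in $v$ and $\alpha_R$. They can be made linear without loss once all inputs but one are prescribed. Any input can be left free, and we take the first.

Write $\alpha_k=(a_k,\bar\alpha_k)$ and $X_k=(x_{1k},\bar X_k)$, and prescribe arbitrary levels $\bar\alpha_k\ge\bar X_k$ for $k\in R$. Put

$$(d_j,\bar d_j)=\begin{cases}(a_j,\bar\alpha_j),&j\in R,\\ (x_{1j},\bar X_j),&j\notin R.\end{cases}$$

Let $\bar e_j$ be the value of $e_R((d_j,\bar d_j),\beta_j)$ when the constraint on the first input is deleted, with $\bar e_j=0$ if $m=1$. This number does not depend on the $a_k$. With $J=\{j\in N:\bar e_j<\theta_j\}$, the first stage is the following MOLP in the variables $a_k,u_j,v_j,w_j$:

$$
\begin{aligned}
(V_R)\quad\min\ &(a_k)_{k\in R}\\
\text{s.t. }&u_j\beta_k+w_j\le a_k+v_j\bar\alpha_k,&&j\in J,\ k\in R,\\
&u_j\beta_j+w_j\ge\theta_j(d_j+v_j\bar d_j),&&j\in J,\\
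&a_k\ge x_{1k},&&k\in R,\\
&u_j\ge0,\quad v_j\ge0,\quad w_j\in W,&&j\in J.
\end{aligned}
$$

Inequalities of this kind go back to Afriat (1972) and Varian (1984). Once $\alpha_R$ has been chosen, the second stage is, for each $j\notin R$,

$$(V_j)\qquad\min\ \alpha_j\quad\text{s.t.}\quad\sum_{k\in R}\lambda_k\alpha_k\le\theta_j\alpha_j,\quad\sum_{k\in R}\lambda_k\beta_k\ge\beta_j,\quad\alpha_j\ge X_j,\quad\lambda\in\Lambda(R).$$

Its feasible inputs are the vectors $x\ge X_j$ with $e_R(x,\beta_j)\le\theta_j$. We write $(V_j^0)$ for the same problem without the constraint $\alpha_j\ge X_j$.

**Lemma 3.** *Problem $(V_R)$ is feasible for all prescribed levels $\bar\alpha_k$. A vector $(a_k)$ is feasible for it if and only if $\alpha_R$ is admissible.*

**Proof.** Take $u_j=c\mathbf 1^t$, $v_j=0$, $w_j=0$ and $a_k=c\mathbf 1^t\beta_k$. All constraints hold when $c$ is large. (Beasley (2003) uses common weights in a similar way.)

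Admissibility means that $e_R((d_j,\bar d_j),\beta_j)\ge\theta_j$ for every $j$. For $j\notin J$ this is automatic, because the left side is at least $\bar e_j$. For $j\in J$ it is equivalent to the existence of multipliers as in Lemma 2.

In such multipliers the weight of the first input is positive. For $m=1$ this follows from $v\ne0$. For $m\ge2$, a zero weight would give $\bar e_j\ge\theta_j$, by Lemma 2 applied without the first input. Scaling that weight to 1 gives exactly the constraints of $(V_R)$ with index $j$. □

**Lemma 4.** *(a) Let $\alpha_R$ be admissible and let $x$ be feasible for $(V_j)$. Then some point $x'$ of the segment from $X_j$ to $x$ satisfies $e_R(x',\beta_j)=\theta_j$.*

*(b) A plan is preserving if $\alpha_R$ is admissible and $e_R(\alpha_j,\beta_j)=\theta_j$ for all $j\notin R$.*

*(c) A preserving plan is minimal if and only if $\alpha_E$ is componentwise minimal among the admissible inputs of $E$, and each $\alpha_j$, $j\notin E$, is strongly efficient for $(V_j)$ with $R=E$.*

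**Proof.** We have $e_R(X_j,\beta_j)\ge\theta_j\ge e_R(x,\beta_j)$, so continuity gives (a). Part (b) follows from Lemma 1(a).

For (c), suppose that both conditions hold, and let $\alpha'\le\alpha$ be preserving. Then $\alpha'_E$ is admissible, so $\alpha'_E=\alpha_E$. By (2), each $\alpha'_j$ with $j\notin E$ is feasible for the same problem $(V_j)$. Hence $\alpha'_j=\alpha_j$.

Conversely, suppose that some admissible $\alpha'_E\le\alpha_E$ differs from $\alpha_E$. Each $\alpha_j$, $j\notin E$, remains feasible for the problem $(V_j)$ built on $\alpha'_E$. By (a) and (b), $\alpha'_E$ extends to a preserving plan below $\alpha$. Suppose instead that some $x\le\alpha_j$ with $x\ne\alpha_j$ is feasible for $(V_j)$. Replacing $\alpha_j$ by the point $x'$ of (a) again gives a smaller preserving plan. □

We can now state the main result.

**Theorem 1.** *The following hold in each of the CCR, BCC, FG and ST models, for positive data and arbitrary positive new outputs.*

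*(a) A preserving plan exists if and only if $E$ covers every $\beta_j$. In the CCR and ST models this is always the case.*

*(b) Let $R\subseteq E$ cover every $\beta_j$, and prescribe any levels $\bar\alpha_k\ge\bar X_k$, $k\in R$. Then $(V_R)$ is feasible, and each of its feasible solutions makes all problems $(V_j)$, $j\notin R$, feasible. If each $\alpha_j$, $j\notin R$, is strongly efficient for $(V_j)$, or weakly efficient with $\alpha_j>X_j$, then the plan keeps all $n$ scores.*

*In (c) and (d), assume that $E$ covers every $\beta_j$, and take $R=E$.*

*(c) A plan is preserving if and only if $(a_k)_{k\in E}$ is feasible for $(V_E)$, formed with the plan's own levels $\bar\alpha_k$, and each $\alpha_j$, $j\notin E$, is weakly efficient for $(V_j^0)$.*

*(d) Prescribe $\bar\alpha_k=\bar X_k$. The plans built from strongly efficient solutions at both stages are exactly those minimal preserving plans in which the efficient units receive only the first input.*

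*For rational data one can therefore find a minimal preserving plan, or show that no preserving plan exists, in polynomial time and with at most $3n$ linear programs.*

**Proof.** We start with (b). By Lemma 3, $(V_R)$ is feasible and its solutions give admissible inputs. Since $R$ covers $\beta_j$, every sufficiently large vector is feasible for $(V_j)$.

Let $\alpha_j$ be as stated, and apply Lemma 4(a) with $x=\alpha_j$. The point $x'$ is feasible for $(V_j)$ and satisfies $x'\le\alpha_j$. If $\alpha_j$ is strongly efficient, then $x'=\alpha_j$. If $\alpha_j>X_j$, every other point of the segment is smaller than $\alpha_j$ in all components, so weak efficiency also gives $x'=\alpha_j$. Thus $e_R(\alpha_j,\beta_j)=\theta_j$, and Lemma 4(b) applies.

In (a), necessity follows from (2), and sufficiency from (b) with $R=E$. A strongly efficient solution of $(V_j)$ exists, since we may minimize the sum of its objectives. In the CCR and ST models the weights may be arbitrarily large, so the nonempty set $E$ covers every positive vector.

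For (c), by (2) and Lemmas 3 and 4(b), it suffices to check the familiar fact that a feasible $x$ is weakly efficient for $(V_j^0)$ exactly when $e_E(x,\beta_j)=\theta_j$. If $e_E(x,\beta_j)<\theta_j$, then (1) makes $tx$ feasible for some $t<1$. Conversely, if $x'<x$ is feasible, then $x'\le tx$ for some $t<1$. This gives $e_E(x,\beta_j)\le t\theta_j<\theta_j$.

In (d), every admissible $\alpha'_E\le\alpha_E$ also has $\bar\alpha'_k=\bar X_k$. By Lemma 3, $(a_k)$ is therefore strongly efficient for $(V_E)$ exactly when $\alpha_E$ is minimal among all admissible inputs. Now apply (b) and Lemma 4(c).

Finally, $2n$ linear programs give the numbers $\theta_j$ and $\bar e_j$. One more minimizes $\sum a_k$ in $(V_E)$, and at most $n-1$ minimize $\sum_i\alpha_{ij}$ in the problems $(V_j)$. If $E$ fails to cover $\beta_j$, then $(V_j)$ is infeasible. These programs are solved in four successive rounds, so their data and optimal solutions can be taken of polynomial size. □

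The proof uses the old data only through the lower bounds $X_j$ and the numbers $\theta_j$. The theorem thus holds equally for any target scores in $(0,1]$, at least one of which equals 1.

**Remark.** Theorems 1 and 2 of Hadi-Vencheh et al. (2008) follow from part (b). Add a copy $n+1$ of unit $o$, and change only the outputs of the copy, to $\beta_o\ge Y_o$. Let $R$ consist of the efficient units among $1,\dots,n$. By Lemma 1(b), $R$ covers all new outputs exactly when $(V_I)$ is feasible. For the choice $\alpha_R=X_R$ we have $e_R=e^0$, so this choice is admissible. For $j\le n$ outside $R$, the only strongly efficient solution of $(V_j)$ is $X_j$. Problem $(V_{n+1})$ has the same feasible inputs as $(V_I)$, and both theorems follow.

**Example 2.** The data of Table 1 have scores $1$, $1$, $\frac12$ in all four models. In the BCC and FG models, $E=\{A,B\}$ does not cover $\beta_C$, so there is no preserving plan.

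Consider the CCR or ST model. Since $\beta_A=\beta_B$, the admissible inputs are those with $\alpha_A=\alpha_B\ge\gamma$. Producing $\beta_C$ from $E$ takes total weight $\gamma$. The preserving plans are therefore

$$(\alpha_A,\alpha_B,\alpha_C)=(a,\ a,\ 2\gamma a),\qquad a\ge\gamma,\tag{3}$$

and the only minimal one is $(\gamma,\gamma,2\gamma^2)$. If C had kept its old outputs, it would still need input $2a>2$. So giving more input to a unit with unchanged outputs can be unavoidable.

## 4. Extension

We now ask how much input is needed. Define the *spread* of the output change by

$$\gamma=\max_r\ \max_{j,k}\ \frac{\beta_{rj}/y_{rj}}{\beta_{rk}/y_{rk}}.$$

For example, if every output rises by between 0% and 10%, then $\gamma\le1.1$.

**Theorem 2.** *In the CCR and ST models there is a preserving plan $\alpha_j=t_jX_j$ with $1\le t_j\le\gamma$ for $j\in E$ and $1\le t_j\le\gamma^2$ for $j\notin E$. For every $\gamma>1$ both bounds are best possible. In the BCC and FG models the required growth admits no bound in terms of $\gamma>1$ alone, even when a preserving plan exists.*

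**Proof.** Dividing the $r$th new output of every unit by $\min_j\beta_{rj}/y_{rj}$ changes no new score. So we may assume $Y_j\le\beta_j\le\gamma Y_j$. In the CCR and ST models, $\lambda\in\Lambda(R)$ implies $\gamma\lambda\in\Lambda(R)$.

For $k\in E$ put $t_k=e^0(X_k,\beta_k)$ and $\alpha_k=t_kX_k$. Monotonicity gives $t_k\ge1$, and placing weight $\gamma$ on unit $k$ gives $t_k\le\gamma$. By (1), $e^0(\alpha_k,\beta_k)=1$. By Lemma 1(a), adding these new units to the old ones leaves $e^0$ unchanged. Hence $e_E\ge e^0$, and $\alpha_E$ is admissible.

For $j\notin E$ put $t_j=e_E(X_j,\beta_j)/\theta_j\ge1$. The plan is preserving by (1) and Lemma 4(b). By Lemma 1(b), some $\lambda\in\Lambda(E)$ satisfies $\sum\lambda_kX_k\le\theta_jX_j$ and $\sum\lambda_kY_k\ge Y_j$. Then

$$\sum_{k\in E}\gamma\lambda_k\beta_k\ge\gamma Y_j\ge\beta_j,\qquad\sum_{k\in E}\gamma\lambda_k\alpha_k\le\gamma^2\theta_jX_j,$$

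so $t_j\le\gamma^2$.

The data of Table 1 have spread $\gamma$. By (3), every preserving plan has $\alpha_B\ge\gamma X_B$ and $\alpha_C\ge\gamma^2X_C$.

For the BCC and FG models, take the three units $(x,y)=(1,1)$, $(L,\gamma)$ and $(2,1)$, where $L>\gamma$. Their scores are $1$, $1$ and $\frac12$. Raise the output of the third unit to $\gamma$. The set $E$ covers this output only by placing weight 1 on the second unit. Preserving plans thus exist, and each has $\alpha_3=2\alpha_2\ge LX_3$. Here $L$ is arbitrarily large. □

A manager may also want a *least* plan, that is, a preserving plan with the smallest total increase $\sum_{i,j}(\alpha_{ij}-x_{ij})$. For one unit and a fixed frontier, this amounts to minimizing the sum of the objectives of $(V_I)$. For a moving frontier it is much harder.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability, over the reals, of a system of polynomial equations and inequalities with integer coefficients. It contains NP. We use the following result of Abrahamsen et al. (2018, Theorem 7): it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

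$$x=1,\qquad x+y=z,\qquad xy=1\tag{4}$$

has a solution with all variables in $[\frac12,2]$.

**Theorem 3.** *The following hold in each of the four models, already for rational data with $m=2$, $s=7$ and $\beta_j\ge Y_j$ for all $j$.*

*(a) Given a rational number $b$, it is $\exists\mathbb R$-complete to decide whether some preserving plan has total increase at most $b$.*

*(b) The set of minimal preserving plans need not be a finite union of polyhedra.*

*(c) For every $h\ge1$ there are data with $O(h)$ units whose unique least plan has an input of algebraic degree $2^h$.*

The strongly efficient set of an MOLP is a finite union of polyhedra (Steuer, 1986). By (b), no MOLP can therefore describe all minimal plans in general, so some restriction is needed in Theorem 1(d).

The proof takes three devices from the study of nested polytopes by Dobbins et al. (2019): complementary variables $\frac52-x$, averages for linear equations, and three collinear points for inversion. The number of outputs is kept fixed by a quantitative form of the neighborliness of the moment curve (Gale, 1963).

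**Proof.** The condition $e_N(\alpha_j,\beta_j)=\theta_j$ is expressed by a feasible vector $\lambda$ together with multipliers as in Lemma 2. Hence the problem in (a) belongs to $\exists\mathbb R$. The other assertions come from one construction.

*Step 1: a normal form.* A *reciprocal system* has variables $\xi_1,\dots,\xi_p\in[\frac12,2]$. Each of its equations is a nontrivial rational linear equation, either in at most three of the variables or in at most three of their reciprocals.

Solvability of such systems is $\exists\mathbb R$-hard. Indeed, an equation $xy=1$ in (4) can be replaced by

$$x'=\frac{1+x}2,\qquad y'=\frac{1+y}2,\qquad\frac1{x'}+\frac1{y'}=2,$$

and the new variables automatically lie in $[\frac12,2]$.

For $\ell\le p$ write $\xi_{1\ell}=\xi_\ell$, $\xi_{2\ell}=1/\xi_\ell$ and $\xi_{i,\ell+p}=\frac52-\xi_{i\ell}$. In each equation, use these complements to remove negative coefficients, and divide by the sum of the coefficients. We obtain an equivalent system in variables $\xi_{i\ell}\in[\frac12,2]$, where $i\le2$ and $\ell\le2p$. It consists of

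$$\xi_{1\ell}\,\xi_{2\ell}=1\qquad(\ell\le p)\tag{5}$$

and a list of equations

$$\sum_\ell\mu_\ell\,\xi_{i\ell}=c.\tag{6}$$

In each equation (6), the index $i$ is fixed and $\mu$ is a probability vector with at most three nonzero entries. The list includes

$$\tfrac12\xi_{i\ell}+\tfrac12\xi_{i,\ell+p}=\tfrac54\qquad(i\le2,\ \ell\le p).\tag{7}$$

We may assume that every $c$ lies in $[\frac12,2]$. Otherwise the system has no solution, and we map it to any instance with $b<0$.

*Step 2: the output vectors.* Let $K=2p+3$, and call $1,\dots,2p+2$ *labels*. For a label $\ell$ define $f(\ell)\in\mathbb R^7$ by

$$f_r(\ell)=\binom6r\tau^r(1-\tau)^{6-r},\qquad\tau=\ell/K,\quad r=0,\dots,6.$$

These entries are at least $K^{-6}$ and sum to 1. For a vector $\nu$ indexed by the labels, put $f(\nu)=\sum\nu_\ell f(\ell)$.

Let $\mu$ be a probability vector whose support $S$ has at most three elements. We claim that, if $\nu\ge0$ and $f(\nu)\ge f(\mu)$, then

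$$\varepsilon:=\sum_\ell\nu_\ell-1\ge0,\qquad\|\nu-\mu\|_1\le H\varepsilon,\qquad\text{where }H=7K^{10}.\tag{8}$$

The vector $f(\nu)-f(\mu)$ is nonnegative and its entries sum to $\varepsilon$, so $\varepsilon\ge0$. For $S'\subseteq S$ put

$$q(\ell)=\prod_{\ell'\in S'}\Big(\frac{\ell-\ell'}K\Big)^2\in[0,1].$$

After padding with factors $1=(1-\tau)+\tau$, this is a product of six factors $c_0(1-\tau)+c_1\tau$ with $|c_0|,|c_1|\le1$. Expanding gives $q=\sum_rq_rf_r$ with $|q_r|\le1$. Consequently

$$\Big|\sum_\ell(\nu_\ell-\mu_\ell)q(\ell)\Big|\le\varepsilon.$$

The choice $S'=S$ gives $\sum_{\ell\notin S}\nu_\ell\le K^6\varepsilon$. For $\ell\in S$, the choice $S'=S\setminus\{\ell\}$ then gives $|\nu_\ell-\mu_\ell|\le K^4(1+K^6)\varepsilon$. Adding these bounds proves (8).

*Step 3: the data.* Put $b=3p$, $M=3p+2$, $\Delta=6p+2$ and $g=H\Delta$. Table 2 assigns to each unit a number $\theta_j$, a point $P_j\in\mathbb R^2$ and new outputs.

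Table 2. Units of the construction

| Unit | $\theta_j$ | $P_j$ | $\beta_j$ |
|---|---|---|---|
| $A_\ell$, $\ell\le2p$ | $1$ | $(-2,1)$ | $f(\ell)$ |
| $B_\ell$, $\ell\le2p$ | $1$ | $(1,-2)$ | $f(\ell)$ |
| $G_1$ | $1$ | $(-2,-2)$ | $f(2p+1)$ |
| $G_2$ | $1$ | $(M,-2)$ | $f(2p+2)$ |
| One test unit for each equation (5) | $\frac12$ | $(0,0)$ | $f(\ell)$ |
| One test unit for each equation (6) with $i=1$ | $\frac12$ | $(-c,M)$ | $f(\mu)$ |
| One test unit for each equation (6) with $i=2$ | $\frac12$ | $(M,-c)$ | $f(\mu)$ |

The old data are

$$X_j=\frac{g\mathbf 1+P_j}{\theta_j},\qquad Y_j=\kappa\,\theta_jx_{1j}\mathbf 1,\qquad\kappa=\frac{K^{-6}}{g+M}.$$

They are positive, can be computed in polynomial time, and satisfy $Y_j\le K^{-6}\mathbf 1\le\beta_j$.

The old scores are the listed numbers $\theta_j$. Indeed, $\sum\lambda_kY_k\ge Y_j$ implies

$$\sum\lambda_kx_{1k}\ge\sum\lambda_k\theta_kx_{1k}\ge\theta_jx_{1j},$$

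so the score of $j$ is at least $\theta_j$. This settles the units with $\theta_j=1$. For a test unit, take the convex combination of $G_1$ and $G_2$ whose first input is $\theta_jx_{1j}$. It produces $Y_j$, and its second input is $g-2\le\theta_jx_{2j}$.

*Step 4: the new frontier.* Consider any plan with total increase at most $b$. For $k\in E$ write $\alpha_k=g\mathbf 1+z_k$. All coordinates of $z_k$ have absolute value at most $\Delta$. For the units $A_\ell$ and $B_\ell$ they are at most $1+3p<M$.

Say that $k\in E$ has label $\ell$ if $\beta_k=f(\ell)$, and let $Q_\ell$ be the convex hull of the points $z_k$ with label $\ell$. For $\mu$ as in Step 2, put

$$Z(\mu)=\sum_\ell\mu_\ell Q_\ell+\mathbb R^2_+.$$

We claim that the inputs with which $E$ can produce $f(\mu)$ are exactly those in $g\mathbf 1+Z(\mu)$. Every such input suffices, because $1\in\Omega$.

Conversely, let $\lambda\ge0$ satisfy $\sum_{k\in E}\lambda_k\beta_k\ge f(\mu)$, and let $\nu_\ell$ be its total weight on label $\ell$. Rescale the weights within each label so that they sum to $\mu_\ell$. If $\nu_\ell=0$, place $\mu_\ell$ on one unit with that label. The resulting vector $\lambda'$ satisfies $\|\lambda'-\lambda\|_1=\|\mu-\nu\|_1\le H\varepsilon$ by (8). Since $g=H\Delta$,

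$$g\mathbf 1+\sum\lambda'_kz_k\le g\mathbf 1+\sum\lambda_kz_k+H\Delta\varepsilon\mathbf 1=\sum\lambda_k\alpha_k.$$

This proves the claim. The set $g\mathbf 1+Z(\mu)$ is closed, consists of positive vectors, and is stable under adding nonnegative vectors. So for a unit with $\beta_j=f(\mu)$,

$$e_E(\alpha_j,\beta_j)=\theta_j\iff P'_j:=\theta_j\alpha_j-g\mathbf 1\ \text{ lies on the boundary of }Z(\mu).\tag{9}$$

Note that $P'_j\ge P_j$.

For $\ell\le2p$, define $-\xi_{i\ell}$ as the least $i$th coordinate on $Q_\ell$, so that $\xi_{i\ell}\le2$. Consider the test unit of an equation (6). The coordinate of $P'_j$ other than the $i$th is at least $M$, and thus exceeds that of every point of $\sum\mu_\ell Q_\ell$. For this unit, (9) therefore reduces to

$$(P'_j)_i=-\sum_\ell\mu_\ell\,\xi_{i\ell}.\tag{10}$$

*Step 5: plans correspond to solutions.* Suppose that the plan is also preserving. By (2), the conditions in (9) hold for all units. For the tests of (7), equation (10) and $P'_j\ge P_j$ give $\xi_{i\ell}+\xi_{i,\ell+p}\le\frac52$.

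Unit $A_\ell$ receives at least $2-\xi_{1\ell}$ of the first input, and $B_\ell$ receives at least $2-\xi_{2\ell}$ of the second. These amounts alone add up to at least $2p(4-\frac52)=b$. So all these inequalities are equalities, and no other input increases. Thus

$$z_{A_\ell}=(-\xi_{1\ell},1),\qquad z_{B_\ell}=(1,-\xi_{2\ell}),\qquad\alpha_j=X_j\ \text{ for all other units}.\tag{11}$$

Now (10) gives every equation (6). By (7) and $\xi_{i\ell}\le2$, all variables lie in $[\frac12,2]$.

For the test of (5), the origin must lie on the boundary of $Q_\ell+\mathbb R^2_+$. This boundary consists of the segment $Q_\ell$ and two rays that miss the origin. The point of $Q_\ell$ with first coordinate 0 has second coordinate $(1-\xi_{1\ell}\xi_{2\ell})/(1+\xi_{1\ell})$. Hence the condition is equivalent to (5).

Conversely, a solution of (5) and (6) defines, through (11), a plan with total increase $b$. The computations just made verify (9) for the test units. It holds for $A_\ell$ and $B_\ell$ because they minimize the first and the second coordinate on $Q_\ell$, respectively. It holds for $G_1$ and $G_2$ because each is alone in its label. By (2), the plan is preserving.

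The preserving plans with total increase at most $b$ thus correspond one to one to the solutions of the system, and each has total increase exactly $b$. This proves (a). When the system is solvable, these plans are exactly the least plans.

*Step 6: parts (b) and (c).* Take the reciprocal system with one variable and no equations. By (11), the least plans form an injective affine image of the arc $\xi_{11}\xi_{21}=1$, $\frac12\le\xi_{11}\le2$. They are also the intersection of the set of minimal plans with the hyperplane on which the total increase equals $b$. This proves (b).

For (c), use variables $x_0,\dots,x_h$ with $x_h=2$. For each $l<h$ add variables $y_l,z_l$ and the equations

$$y_l=\frac{x_l+1}2,\qquad z_l=\frac{x_l+x_{l+1}}3,\qquad\frac1{x_l}-\frac1{2y_l}=\frac1{3z_l}.$$

Given the first two equations, the third is equivalent to $x_{l+1}=x_l^2$. There is exactly one positive solution, and all its coordinates lie in $[\frac12,2]$. It has $x_0=2^{1/2^h}$, whose degree is $2^h$ by Eisenstein's criterion. By (11), the unique least plan has an input equal to $g-x_0$. □

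## 5. An application

We apply the CCR model to the 17 university departments studied by Hadi-Vencheh et al. (2008). The inputs are students and faculty members, and the outputs are graduates and research papers. The efficient departments are D2 and D7. We keep their output targets for D1, D5 and D11, and also ask D7 to raise its number of papers from 3 to 6. Table 3 gives the data and the resulting plan.

Table 3. Data and a minimal preserving plan (new inputs are rounded; a dash means no change)

| DMU | $X_j$ | $Y_j$ | $\theta_j$ | $\beta_j$ | $\alpha_j$ |
|---|---|---|---|---|---|
| D1 | (26, 7) | (12, 3) | 0.86784 | (14, 5) | (34.250, 7) |
| D2 | (29, 6) | (10, 7) | 1 | – | – |
| D3 | (40, 8) | (20, 6) | 0.99681 | – | – |
| D4 | (42, 7) | (12, 6) | 0.81155 | – | – |
| D5 | (45, 9) | (18, 6) | 0.82766 | (20, 8) | (53.650, 9.910) |
| D6 | (92, 12) | (40, 2) | 0.63218 | – | (97.961, 14.072) |
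| D7 | (83, 11) | (58, 3) | 1 | (58, 6) | (89.798, 12.899) |
| D8 | (87, 14) | (52, 7) | 0.96760 | – | – |
| D9 | (149, 16) | (61, 4) | 0.75648 | – | (149, 17.933) |
| D10 | (177, 17) | (54, 12) | 0.94524 | – | – |
| D11 | (191, 19) | (61, 11) | 0.87024 | (63, 11) | (191, 19.361) |
| D12 | (185, 14) | (73, 4) | 0.99905 | – | (185, 16.250) |
| D13 | (186, 20) | (85, 10) | 0.98338 | – | – |
| D14 | (74, 12) | (36, 5) | 0.79227 | – | – |
| D15 | (164, 22) | (69, 8) | 0.72232 | – | – |
| D16 | (225, 20) | (80, 5) | 0.78590 | – | (225, 22.638) |
| D17 | (108, 10) | (27, 3) | 0.61356 | – | – |

The plan can be checked by hand. The linear map

$$\varphi(y)=\tfrac1{376}\,(494y_1+852y_2,\ \ 59y_1+238y_2)$$

sends $Y_2$ to $X_2$ and $Y_7$ to $X_7$. Take $\alpha_2=X_2$ and $\alpha_7=\varphi(58,6)$, which is also the solution of $(V_I)$ for D7. Both new units have score 1 in the old technology. As in the proof of Theorem 2, $\alpha_E$ is therefore admissible.

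On the new frontier, the least input vector that produces $y$ is $\varphi(y)$ when $\frac6{58}\le y_2/y_1\le\frac7{10}$. It is $(y_1/58)\alpha_7$ when $y_2/y_1<\frac6{58}$. Dividing this vector by $\theta_j$ and taking the componentwise maximum with $X_j$ gives the only strongly efficient solution of $(V_j)$. By Theorem 1(b), all 17 scores are kept.

The plan is minimal. The inputs of D2 are already at their lower bounds. Lowering the first input of D7 violates admissibility at D3, and lowering the second violates it at D13. Lemma 4(c) therefore applies.

Solving $(V_I)$ alone would leave D6, D9, D12 and D16 without additional input. D12 would then have the highest ratio of graduates to faculty members and would be rated efficient, although nothing about it had changed.
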